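# Beyond Clean Rewards: Estimating Distribution Functionals in Corrupted Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinite-armed bandit, arms are drawn from an unknown distribution and can be pulled repeatedly. Earlier work asks how many pulls are needed to estimate a functional of this distribution. It motivates the median and trimmed mean by their resistance to adversaries, but treats every reward as clean. We determine what can be estimated when an adversary replaces a fraction $\eta$ of the rewards. For every functional, every class of distributions and every compact family of reward laws, we characterize the minimax bias up to universal constants. The offline answer is given by the Wasserstein-1 distance. The online answer is given by a weak transport cost, weighted by the learner's allocation of pulls, and one meta algorithm attains it. Online sampling can reach accuracies that no amount of offline data can reach. For the median with Gaussian rewards and a Lipschitz density, the offline bias is of order $\eta^{2/3}$, while the online bias is $(\sqrt{2\pi}+o(1))\,\eta\log(1/\eta)$. A simple algorithm attains this sharp constant with $\tilde O(\eta^{-2})$ pulls.

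## 1 Introduction

In the infinite-armed bandit problem (Berry et al., 1997), a learner repeatedly chooses between pulling an arm it has already seen and opening a new arm, whose mean is drawn from an unknown distribution $F$. Wang et al. (2022) proposed using this model to estimate functionals $g(F)$ such as the median. They asked when *online* sampling, which reacts to the observations, improves on *offline* sampling, which does not. They treated four functionals, proved lower bounds with the Wasserstein-2 and Wasserstein-$\infty$ distances, and left general functionals open.

One of their motivations is robustness. A platform that surveys its users prefers the median to the mean because some responses may be adversarial. However, the median is robust to replacing a few *arms*, and this does not make it robust to replacing a few *rewards*. An arm close to the median can be moved across it by altering a tiny share of its rewards, so a small budget of corruptions can move many arms. How accurately can a functional be estimated from corrupted rewards? Does it matter how the rewards were collected?

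In this paper we answer both questions for arbitrary functionals. We assume no linearity, convexity or continuity, and the functional may take values in any metric space. We define two transport moduli, $\omega_{\rm off}$ and $\omega_{\rm on}$, and prove that the smallest achievable errors $R_{\rm off}$ and $R_{\rm on}$ satisfy

$$
\tfrac12\,\omega_{\rm off}(\eta/3)\le R_{\rm off}(\eta)\le \omega_{\rm off}(3\eta),
\qquad
\tfrac12\,\omega_{\rm on}(\eta/3)\le R_{\rm on}(\eta)\le 5\,\omega_{\rm on}(20\eta). \tag{1}
$$

The lower bounds hold at every sample size. For Gaussian or Bernoulli rewards, the upper bounds hold once the number of pulls exceeds a polynomial in $1/\eta$ that does not depend on the functional. Table 1 lists the resulting rates.

| Functional | Offline bias | Online bias | Comments |
|---|---|---|---|
| Mean, trimmed mean | $\Theta(\eta)$ | $\Theta(\eta)$ | Same order in both settings |
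| Median | $\Theta(\eta^{2/3})$ | $(\sqrt{2\pi}+o(1))\,\eta\log\frac1\eta$ | Same constant for every interior quantile |
| Maximum | $\Theta(\eta^{1/(\beta+1)})$ | $\Theta(\eta^{1/\max(\beta,1)})$ | Extra factor $\log\frac1\eta$ online at $\beta=1$ |
| CDF in sup norm | $\Theta(\eta^{2/3})$ | $\Theta(\eta^{2/3})$ | Same order in both settings |

*Table 1: Minimax bias for Gaussian rewards as $\eta\to0$. The tail exponent $\beta$ and the assumptions on $F$ are given in Section 4.3.*

With clean rewards, adaptivity only saves samples: an offline learner can imitate any $T$-pull algorithm by pulling $T$ arms $T$ times each. With corrupted rewards, adaptivity changes which accuracies are possible at all. By pulling an arm more often, the learner makes that arm more expensive to falsify. We also bound this advantage in general. Up to constants, whatever can be done online at corruption level $\eta$ can be done offline at level $\eta^2$, and the exponent 2 is optimal.

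Section 1.1 reviews earlier work and Section 2 sets up the problem. Section 3 gives the offline and online algorithms, and Section 4 gives the matching lower bounds and their consequences. Section 5 determines the sharp constant for the median. Section 6 concludes, and the proofs are in the appendices.

### 1.1 Related works

Most work on infinite-armed bandits concerns regret or the search for a good arm (Berry et al., 1997; Carpentier and Valko, 2015). The closest work to ours is Wang et al. (2022), and our Lemma 2 adapts the coupling argument behind their Wasserstein-$\infty$ bound. Lee and Valiant (2021) estimate the fraction of positive coins adaptively. The same sampling problem appears in nested simulation (Gordy and Juneja, 2010). There, Broadie et al. (2011) allocate samples in inverse proportion to the distance from a threshold, and Giles and Haji-Ali (2019) estimate a tail probability to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ samples. All of these assume clean observations. Corrupted rewards have been studied for finitely many arms (Lykouris et al., 2018; Gupta et al., 2019; Altschuler et al., 2019), with the goal of finding or playing the best one.

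Minimax bias goes back to Huber (1964), and its description by a modulus of continuity to Donoho and Liu (1988). Zhu et al. (2022) study Wasserstein perturbations, and Liu et al. (2021) relate entrywise corruption to Hamming transport. Our offline result follows this pattern and serves as a baseline. The main contribution is the online result.

Transport costs that condition on one endpoint are due to Marton (1996); see Gozlan et al. (2017). The sup–inf form of $\omega_{\rm on}$ is modeled on the constrained decision-estimation coefficient (Foster et al., 2023). Feldman (2017) and Chen and Rakhlin (2025) give characterizations of this type for statistical queries, and the latter also treat contamination in each round. In our problem each arm has a persistent hidden type, the adversary can concentrate its budget anywhere, and corruptions also affect where the learner's pulls go.

## 2 Problem formulation

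An arm of *type* $x\in\mathcal X$ produces i.i.d. rewards with law $P_x$ on a standard Borel space. We put $d(x,z)=\mathrm{TV}(P_x,P_z)$ and assume that $(\mathcal X,d)$ is a compact metric space. Types of new arms are drawn independently from an unknown $F$ in a known class $\mathcal F$. The target is $g(F)$, where $g$ is any map from $\mathcal F$ to a metric space with metric $\rho$.

The learner makes at most $T$ pulls. An offline algorithm fixes the number of pulls of each arm in advance, possibly unequally and at random. An online algorithm chooses each pull using everything observed so far.

An adversary may replace at most $\eta T$ of the observed rewards. It sees the learner's past and current actions, but not its private random bits. When an arm is opened, the adversary learns its type and its entire sequence of clean rewards. Our lower bounds use only the type and the current reward.

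An algorithm is $(\varepsilon,\delta)$-PAC if $\mathbb P(\rho(\hat g,g(F))>\varepsilon)\le\delta$ for all $F\in\mathcal F$ and all such adversaries. Throughout, $\delta\le1/2$ and the algorithm knows $\eta$. The *minimax bias* $R_{\rm on}(\eta)$ is the infimum of those $\varepsilon$ such that, for every $\delta$, an online $(\varepsilon,\delta)$-PAC algorithm exists for all large $T$. We define $R_{\rm off}(\eta)$ in the same way.

Suppose the adversary wants $F$ to look like another distribution $G$ on $\mathcal X$. It can choose a coupling $\gamma$ of $X\sim F$ and $Z\sim G$, and disguise an arm of type $X$ as one of type $Z$. Each pull of an arm that appears to have type $z$ then costs, on average,

$$b_\gamma(z)=\mathbb E_\gamma[d(X,Z)\mid Z=z]$$

corruptions. The learner controls how its pulls are divided among the apparent types.

**Definition 1 (Transport moduli).** For a probability measure $\mu\ll G$, called an *allocation*, let

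$$
\mathcal W_\mu(F,G)=\inf_\gamma\int b_\gamma\,d\mu,\qquad 
\mathcal F_\eta(G,\mu)=\{F\in\mathcal F:\mathcal W_\mu(F,G)\le\eta\}.
$$

With $G$ ranging over all distributions on $\mathcal X$, and $\operatorname{diam}\emptyset=0$, define

$$
\omega_{\rm off}(\eta)=\sup_G\ \operatorname{diam} g\big(\mathcal F_\eta(G,G)\big),\qquad
\omega_{\rm on}(\eta)=\sup_G\ \inf_{\mu\ll G}\ \operatorname{diam} g\big(\mathcal F_\eta(G,\mu)\big).
$$

For $\mu=G$, the cost $\mathcal W_\mu$ is the Wasserstein-1 distance $\mathcal W_1$ for the metric $d$.

## 3 Offline and online algorithms

Let $0<\eta\le1$ and $\zeta=\eta/100$. Fix a $\zeta$-net $\mathcal X_0$ of $\mathcal X$ with $K$ points, and put $M=\lfloor K/\zeta^2\rfloor+1$. For each pair of net points, fix an event that attains their total variation distance. Let $\|P-P'\|$ be the largest discrepancy between $P$ and $P'$ on these events. After $t$ pulls of an arm, its *label* $\hat z_t$ is the $z\in\mathcal X_0$ for which $P_z$ is closest in $\|\cdot\|$ to the observed empirical law (Yatracos, 1985).

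The algorithms use integers $m,n$ and a threshold $T_0$, all specified in Appendix A. These depend only on $\eta$ and $\mathcal X$. They are polynomial in $1/\eta$ whenever $\mathcal X$ has polynomial covering numbers.

### 3.1 Offline estimation algorithm

Pull each of $n\lfloor T/(nm)\rfloor$ arms $m$ times, and let $\hat G$ be the empirical distribution of their labels. Return $g(H)$ for any $H\in\mathcal F$ with $\mathcal W_1(H,\hat G)\le3\eta$.

**Theorem 1 (Offline upper bound).** For $T\ge T_0\log(1/\delta)$, this algorithm is $(\omega_{\rm off}(3\eta),\delta)$-PAC.

### 3.2 Online estimation algorithm

Definition 1 suggests learning $G$ from a pilot sample and then using the best allocation for it. This fails, because the adversary can show one distribution during the pilot and another afterwards. We instead choose allocations that make progress whatever is shown.

Fix $\varepsilon>\omega_{\rm on}(20\eta)$. We may assume $\eta\le1/20$, since otherwise $\varepsilon$ exceeds the diameter of $g(\mathcal F)$. A *design* is a map $N:\mathcal X_0\to\{1,\dots,M\}$, which prescribes $mN(z)$ pulls for an arm with label $z$. For $G$ on $\mathcal X_0$, put

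$$C_N(F,G)=\min_\gamma\mathbb E_\gamma[N(Z)\,d(X,Z)].$$

Call a finitely supported distribution $w$ on $\mathcal F$ *spread* if $w(S)\le3/4$ whenever $\operatorname{diam}g(S)\le\varepsilon$.

**Lemma 1.** Let $\lambda=5\eta-3\zeta$. For every spread $w$ there is a design $N$ such that

$$\mathbb E_{H\sim w}\,C_N(H,G)\ge\lambda\,\mathbb E_GN\qquad\text{for all distributions }G\text{ on }\mathcal X_0 .$$

A design is carried out in *batches* of $n$ fresh arms. Arm $i$ is pulled until the first time $\tau_i$ with $\tau_i\ge mN(\hat z_{\tau_i})$. Whatever the adversary does,

$$mN(\hat z_{\tau_i})\le\tau_i\le mN(\hat z_{\tau_i-1}).$$

So there is a distribution $q_i$ on the last two labels with $m\,\mathbb E_{q_i}N=\tau_i$. This mixture accounts exactly for pulls that the adversary causes by changing an arm's appearance. For batch $r$, let $G_r$ be the average of the $q_i$, and define

$$T_r=\sum_i\tau_i=nm\,\mathbb E_{G_r}N,\qquad \ell_r(H)=nm\,C_N(H,G_r)\in[0,T_r].$$

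The loss $\ell_r(H)$ measures how many corruptions hypothesis $H$ needs in order to explain the batch.

Let $\mathcal H$ be a maximal $(\zeta/M)$-separated subset of $\mathcal F$ in $\mathcal W_1$; it is finite. Let $B(a,t)=\{H\in\mathcal H:\rho(g(H),g(a))\le t\}$. The algorithm keeps two weight vectors on $\mathcal H$. The first proposes an answer. The second represents the hypotheses that disagree with it, treated as sleeping experts (Freund et al., 1997).

**Algorithm 1 (Meta algorithm).**

1. Set $W=W'\equiv1$ on $\mathcal H$, and $s=\zeta/(nmM)$.
2. For $r=1,2,\dots$, while at least $nmM$ pulls remain:
   - Let $u_r\propto W$, and let $a_r\in\mathcal H$ maximize $u_r(B(a,\varepsilon))$.
   - Let $\mathcal S_r=\mathcal H\setminus B(a_r,2\varepsilon)$. If it is empty, return $g(a_r)$. Otherwise let $u'_r\propto W'$ on $\mathcal S_r$.
   - Run one batch with the design given by Lemma 1 for $w=(u_r+u'_r)/2$.
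   - Multiply $W(H)$ by $1+s(\mathbb E_{u_r}\ell_r-\ell_r(H))$ for all $H\in\mathcal H$.
   - Multiply $W'(H)$ by $1+s(\mathbb E_{u'_r}\ell_r-\ell_r(H))$ for all $H\in\mathcal S_r$.
3. Return $g(H)$ for any $H\in\mathcal H$ such that the batches with $H\notin\mathcal S_r$ contain more than half of the pulls made.

**Theorem 2 (Online upper bound).** For any $g$, any $\mathcal F$, any $\varepsilon>\omega_{\rm on}(20\eta)$ and $T\ge T_0\log(1/\delta)$, Algorithm 1 is $(5\varepsilon,\delta)$-PAC.

The algorithm is deterministic and never returns to an earlier arm. The proofs for this section are in Appendix A.

## 4 Lower bounds via weak Wasserstein distances

### 4.1 General lower bounds

We first make the disguise described in Section 2 precise. We may assume that an algorithm makes exactly $T$ pulls.

**Lemma 2.** Fix an algorithm and a coupling $\gamma$ of $F$ and $G$. An adversary with no budget limit can make a run on $F$ identical in law to a clean run on $G$, with the following property. Let $\mathcal G$ be generated by the apparent types $Z_i$, the apparent rewards and the learner's random bits. Let $A_t$ be the arm pulled at time $t$, and let $C$ be the number of corruptions. Then

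$$\mathbb E[C\mid\mathcal G]-\sum_{t\le T}b_\gamma(Z_{A_t})$$

has mean zero and variance at most $T$.

**Theorem 3.** For every $T$, an online $(\varepsilon,0.1)$-PAC algorithm must have $\varepsilon\ge\frac12\omega_{\rm on}(\eta/3)$. An offline one must have $\varepsilon\ge\frac12\omega_{\rm off}(\eta/3)$.

Theorems 1–3 together prove (1). The proofs for this section are in Appendix B.

### 4.2 Two-point bounds and the largest gain from adaptivity

For many functionals the allocation can be eliminated from the formula. Define the *weak Wasserstein-$\infty$ cost* and its two-point modulus by

$$
\overline{\mathcal W}_\infty(F,G)=\inf_\gamma\|b_\gamma\|_{L^\infty(G)},\qquad
\overline\omega(\eta)=\sup_G\ \operatorname{diam}\{g(F):F\in\mathcal F,\ \overline{\mathcal W}_\infty(F,G)\le\eta\}.
$$

Clearly $\mathcal W_1\le\overline{\mathcal W}_\infty\le\mathcal W_\infty$ and $\overline\omega\le\omega_{\rm on}\le\omega_{\rm off}$.

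**Corollary 1.** Suppose that $g$ is real-valued, and that $\{F\in\mathcal F:g(F)\le a\}$ and $\{F\in\mathcal F:g(F)\ge a\}$ are convex for all $a$. Then

$$\tfrac12\,\overline\omega(\eta/3)\le R_{\rm on}(\eta)\le5\,\overline\omega(41\eta).$$

**Corollary 2.** For every $g$ and $\mathcal F$, we have $R_{\rm on}(\eta)\le R_{\rm off}(\eta)\le2R_{\rm on}(16\sqrt\eta)$.

### 4.3 Mean, median and maximum estimation

From now on $\mathcal X=[-1,1]$ and $P_x=\mathcal N(x,1)$. Then $d(x,z)=2\Phi(|x-z|/2)-1$, so

$$|x-z|/3\le d(x,z)\le|x-z|/\sqrt{2\pi}. \tag{2}$$

We identify a distribution with its CDF. In each case below, $\mathcal F$ consists of all distributions satisfying the stated assumption.

**Assumption 1.** $F$ has a density $f\ge c_1$ on $[-1,1]$, and $f$ is $c_2$-Lipschitz there. Here $0<c_1<1/2$ and $c_2>0$.

**Assumption 2.** For $0<t\le1/2$, we have $c_1t^\beta\le\mathbb P(X>\max(F)-t)\le c_2t^\beta$. Here $\beta>0$, $0<c_1\le2^{-\beta}$ and $c_2\ge1$.

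**Proposition 1.** Under Assumption 1, both biases are $\Theta(\eta)$ for the mean and the trimmed mean, and both are $\Theta(\eta^{2/3})$ for the CDF in sup norm. For any quantile of level $\alpha\in(0,1)$, $R_{\rm off}(\eta)=\Theta(\eta^{2/3})$.

**Proposition 2.** Under Assumption 2, the maximum has $R_{\rm off}(\eta)=\Theta(\eta^{1/(\beta+1)})$. Its online bias is $\Theta(\eta)$ for $\beta<1$, $\Theta(\eta\log(1/\eta))$ for $\beta=1$, and $\Theta(\eta^{1/\beta})$ for $\beta>1$.

The case $\beta=1$ shows that the exponent in Corollary 2 cannot be improved. The case $\beta>1$ shows that the weak cost is essential: the ordinary $\mathcal W_\infty$ distance gives only the lower bound $\Omega(\eta)$.

## 5 Sharp bounds for median estimation

We now take $g(F)=F^{-1}(\alpha)$ for a fixed $\alpha\in(0,1)$, under Assumption 1. Write $L=\log(1/\eta)$. The proofs are in Appendix C.

### 5.1 An efficient online algorithm

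To estimate $F(\theta)$, we must decide on which side of $\theta$ each arm lies. Moving an arm of type $x$ across $\theta$ requires corrupting a share of order $|x-\theta|$ of its rewards. If the number of pulls is proportional to $1/|x-\theta|$, all arms become equally expensive to falsify. The integral of $1/|x-\theta|$ is the source of the logarithm.

A direct implementation pulls every arm many times. To avoid this, we abandon arms at secret random times and reweight, in the manner of Rhee and Glynn (2015). We also discount each reward by the probability that it is ever requested. Its influence is then proportional to the expected cost of corrupting it.

Fix $\nu\in(0,1/4]$ and set

$$\kappa=\frac{\nu}{2L},\qquad p_t=\frac{\kappa}{\sqrt t},\qquad t^*=\Big\lceil\frac1{\kappa^2\eta}\Big\rceil,\qquad\phi(y)=\max\{-1,\min\{1,2y\}\}.$$

**Probe$(\theta,n)$.** For each of $n$ fresh arms in turn:

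1. Privately draw an integer $\sigma\ge1$ with $\mathbb P(\sigma\ge t)=t^{-1/2}$.
2. Let $\xi_t=1$ if the $t$-th observed reward exceeds $\theta$, and $\xi_t=-1$ otherwise. Put $S_t=\sum_{j\le t}p_j\xi_j$. Stop at the first $k$ with $|S_k|\ge1$ or $k=\min(\sigma,t^*)$.
3. Record $V=\sum_{t\le k}\sqrt t\,\big(\phi(S_t)-\phi(S_{t-1})\big)$.

Return $\hat F(\theta)=(1-\bar V)/2$, where $\bar V$ is the average of the recorded values.

**Algorithm 2 (Quantile estimation).** Assumption 1 bounds $f$ from above, so the quantile lies in a known compact interval $I\subset(-1,1)$. Let $n_0=\lceil T/L^4\rceil$.

1. Bisect $I$ for $\lceil\log_2(1/\eta)\rceil$ steps. At each step run a probe with $n_0$ arms at the midpoint, and keep the right half if the result is below $\alpha$, and the left half otherwise. Let $\theta$ be the final left endpoint.
2. With two more such probes, compute $\hat f=\big(\hat F(\theta+\sqrt\eta)-\hat F(\theta-\sqrt\eta)\big)/(2\sqrt\eta)$.
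3. Run Probe$(\theta,n_1)$ with $n_1=\big\lfloor(1-3\nu)\kappa T/(\sqrt{\pi/2}\,\hat fL)\big\rfloor$, and return $\theta+(\alpha-\hat F(\theta))/\hat f$.

If a step is undefined or the budget runs out, return $0$.

**Theorem 4.** There is a constant $C=C(\alpha,c_1,c_2)$ with the following property. For each $\nu\in(0,1/4]$, all sufficiently small $\eta$, and all $T\ge\eta^{-2}L^3\log(1/\delta)$, Algorithm 2 is $(\varepsilon,\delta)$-PAC with

$$\varepsilon=(1+C\nu)\sqrt{2\pi}\,\eta\log(1/\eta).$$

Thus $O(\varepsilon^{-2}\log^5(1/\varepsilon)\log(1/\delta))$ pulls give accuracy $\varepsilon$ while a fraction $\Omega(\varepsilon/\log(1/\varepsilon))$ of the rewards is corrupted. Even noiseless, clean samples from $F$ would require $\Omega(\varepsilon^{-2})$ arms.

**Remark.** Theorem 3 of Wang et al. (2022) states an online lower bound of $\varepsilon^{-5/2+o(1)}$ for the median with clean rewards. The two distributions in its proof satisfy Assumption 1, so that proof is incompatible with Theorem 4. It bounds the divergence from one arm by $O(\varepsilon^{3/2})$ unconditionally, and then charges this amount only to arms that are pulled many times. An online algorithm selects those arms by their rewards, so the second step is not valid. We do not claim the clean $\tilde O(\varepsilon^{-2})$ rate as new; it is essentially due to Giles and Haji-Ali (2019).

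### 5.2 A matching lower bound

**Theorem 5.** As $\eta\to0$, $R_{\rm on}(\eta)\ge(1-o(1))\sqrt{2\pi}\,\eta\log(1/\eta)$.

The adversary takes arms from just below the quantile and displays them above it, at all distances between about $\sqrt\eta$ and a constant. A share of order $\eta/z$ of the arms displayed at distance $z$ is false, and each false arm costs about $z$ corruptions per pull. So no scale is more expensive than another, and every scale adds order $\eta$ to the error.

Together, Theorems 4 and 5 give

$$R_{\rm on}(\eta)\sim\sqrt{2\pi}\,\eta\log(1/\eta),$$

with a constant that does not depend on $\alpha$, $c_1$ or $c_2$.

## 6 Conclusion

We characterized the accuracy with which any distribution functional can be estimated from corrupted rewards, both offline and online. The two answers differ only in whether the learner may reweight a transport cost. This freedom can raise the tolerable corruption level to its square root, and no further. For quantiles we found the sharp constant and attained it with a nearly minimal number of pulls. Algorithm 1 is not computationally efficient, and we have not optimized $T_0$. Finding the smallest sufficient budget for a general functional, and adapting to an unknown $\eta$, remain open.

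## A Proofs of upper bounds

### A.1 The loss of the true distribution

Let $P_{i,t}$ be the empirical law of the first $t$ *clean* rewards of arm $i$, and put $e_i=\sup_{t\ge m-1}\|P_{i,t}-P_{X_i}\|$. Let $F_r$ be the empirical distribution of the true types in batch $r$, and put

$$D_r=\mathcal W_1(F_r,F)+\frac2n\sum_{i\in\text{batch }r}e_i .$$

Arms are opened in a fixed order, so the $D_r\in[0,3]$ are i.i.d. and are unaffected by the adversary and the designs.

Doob's inequality for reverse martingales gives $\mathbb Ee_i\le K/\sqrt{m-1}$. If $\mathcal X$ has an $h$-net of size $K_h$, rounding to it gives $\mathbb E\mathcal W_1(F_r,F)\le2h+\sqrt{K_h/n}$. We can therefore choose $m\ge101$ and $n$ so that $\mathbb ED_r\le\zeta/(2M)$ for every $F$.

Choose $T_0$ so that $T\ge T_0\log(1/\delta)$ implies

$$nmM\le\frac T{10},\qquad\frac{\log|\mathcal H|}{s}\le\zeta T,\qquad
\mathbb P\Big(nmM\sum_{r\le T/(nm)}D_r>\zeta T\Big)\le\delta. \tag{3}$$

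The last condition can be met by Hoeffding's inequality. The size $|\mathcal H|$ is at most the $(\zeta/M)$-packing number of all distributions on $\mathcal X$, so $T_0$ need not depend on $\mathcal F$ or $g$. If $K_h$ is polynomial in $1/h$, then $m$, $n$, $\log|\mathcal H|$ and $T_0$ can all be taken polynomial in $1/\eta$.

**Lemma 3.** With probability at least $1-\delta$, every sequence of designs within the budget satisfies $\sum_r\ell_r(F)\le(2.02\eta+4\zeta)T$.

*Proof.* Let $C_i$ count the corrupted pulls of arm $i$, and let $x\in\mathcal X_0$ be within $\zeta$ of $X_i$. For $t\in\{\tau_i-1,\tau_i\}$, the observed empirical law is within $C_i/t+e_i+\zeta$ of $P_x$ in $\|\cdot\|$. It is at least as close to $P_{\hat z_t}$, and $\|P_x-P_{\hat z_t}\|=d(x,\hat z_t)$. Hence

$$d(X_i,\hat z_t)\le3\zeta+2e_i+2C_i/t.$$

Couple $F_r$ and $G_r$ by choosing $i$ uniformly and taking $X=X_i$ and $Z\sim q_i$. Since $m\,\mathbb E_{q_i}N=\tau_i$ and $\tau_i/t\le1.01$,

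$$\ell_r(F_r)\le\sum_i\big(\tau_i(3\zeta+2e_i)+2.02\,C_i\big).$$

Gluing couplings gives

$$|C_N(F,G)-C_N(H,G)|\le M\,\mathcal W_1(F,H). \tag{4}$$

As $\tau_i\le mM$, we obtain $\ell_r(F)\le2.02\sum_iC_i+3\zeta T_r+nmMD_r$. Sum over $r$ and use (3). ∎

### A.2 Proof of Theorem 1

The offline algorithm runs batches with $N\equiv1$ and $q_i$ the point mass at $\hat z_m$. Thus $\ell_r(F)=nm\,\mathcal W_1(F,G_r)$, and at least $0.9T$ pulls are made. By convexity of $\mathcal W_1$ and Lemma 3, $\mathcal W_1(F,\hat G)\le2.06\eta/0.9<3\eta$ with probability at least $1-\delta$. Then both $F$ and the returned $H$ lie in $\mathcal F_{3\eta}(\hat G,\hat G)$. ∎

### A.3 Proof of Lemma 1

Take any $G$ on $\mathcal X_0$ and any couplings $\gamma_H$ of $H$ and $G$, one for each $H$ in the support of $w$. Define $v\in\mathbb R^{\mathcal X_0}$ by

$$v(z)=\sum_Hw(H)\,\mathbb E_{\gamma_H}\big[d(X,z)\mathbf 1\{Z=z\}\big]-\lambda G(z).$$

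The set $\mathcal V$ of all such vectors is convex. We claim that every $v\in\mathcal V$ has a coordinate of size at least $c=\zeta^2/K$.

Suppose not, and let $S=\{z:G(z)\ge\zeta/K\}$. Then $G(S^c)\le\zeta$, and $\sum_Hw(H)b_{\gamma_H}<\lambda+\zeta$ on $S$. Modify each coupling by redrawing $Z$ independently from $G'=G(\cdot\mid S)$ whenever $Z\notin S$. This gives couplings $\gamma'_H$ of $H$ and $G'$ with $b_{\gamma'_H}\le b_{\gamma_H}+\zeta$ on $S$. So for every $\mu\ll G'$,

$$\sum_Hw(H)\,\mathcal W_\mu(H,G')\le\lambda+2\zeta<5\eta .$$

By Markov's inequality, $\mathcal F_{20\eta}(G',\mu)$ has $w$-mass above $3/4$. Since $w$ is spread, its image under $g$ has diameter above $\varepsilon$. This holds for all $\mu$, contradicting $\varepsilon>\omega_{\rm on}(20\eta)$. The claim follows.

Thus $\mathcal V$ is disjoint from the open convex set $\{v:\max_zv(z)<c\}$. A separating hyperplane gives a probability vector $\pi$ with $\langle\pi,v\rangle\ge c$ on $\mathcal V$. Put $N(z)=\lfloor\pi(z)/c\rfloor+1$, which is a design. We have $0\le N(z)-\pi(z)/c\le1$ and $v(z)\ge-\lambda G(z)$. Therefore $\langle N,v\rangle\ge1-\lambda\ge0$ on $\mathcal V$. Taking each $\gamma_H$ optimal for $C_N(H,G)$ proves the lemma. ∎

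### A.4 Proof of Theorem 2

*The mixture $w$ is spread.* Let $S\subset\mathcal H$ have $\operatorname{diam}g(S)\le\varepsilon$. If $S$ misses $\mathcal S_r$, then $w(S)\le1/2$. Otherwise take $H\in S\cap\mathcal S_r$. Then $S\subset B(H,\varepsilon)$, which is disjoint from $B(a_r,\varepsilon)$ and has no larger $u_r$-mass. So $u_r(S)\le1/2$ and $w(S)\le3/4$. Lemma 1 therefore applies, and in every batch

$$\mathbb E_{u_r}\ell_r+\mathbb E_{u'_r}\ell_r\ge2\lambda T_r. \tag{5}$$

*A representative of the truth.* Choose $H^*\in\mathcal H$ with $\mathcal W_1(F,H^*)\le\zeta/M$. We claim that $\rho(g(F),g(H^*))\le\varepsilon$. Otherwise the uniform distribution on $\{F,H^*\}$ is spread. Let $G$ be obtained by rounding $F$ to $\mathcal X_0$. For every design, $C_N(F,G)\le\zeta\,\mathbb E_GN$, and (4) gives $C_N(H^*,G)\le2\zeta\,\mathbb E_GN$. This contradicts Lemma 1.

By (4) and Lemma 3, with probability at least $1-\delta$,

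$$\sum_r\ell_r(H^*)\le(2.02\eta+5\zeta)T. \tag{6}$$

*Counting bad batches.* Call batch $r$ bad if $H^*\in\mathcal S_r$. Each update preserves the total weight $|\mathcal H|$. It multiplies individual weights by $1+y$, where $|y|\le sT_r\le\zeta$. Using $\log(1+y)\ge y-y^2$ and (3),

$$\sum_r\big(\mathbb E_{u_r}\ell_r-\ell_r(H^*)\big)\le2\zeta T,\qquad
\sum_{r\text{ bad}}\big(\mathbb E_{u'_r}\ell_r-\ell_r(H^*)\big)\le2\zeta T.$$

All losses are nonnegative. Summing (5) over the bad batches and using (6) gives

$$\sum_{r\text{ bad}}T_r\le\frac{2.02\eta+7\zeta}{5\eta-3\zeta}\,T<0.43\,T.$$

If the algorithm reaches Step 3, it has made at least $0.9T$ pulls, so $H^*$ qualifies there. Any other qualifying $H$ shares a batch with $H^*$ in which both lie in $B(a_r,2\varepsilon)$. So $\rho(g(H),g(H^*))\le4\varepsilon$, and the error is at most $5\varepsilon$. If the algorithm returns in Step 2, the error is at most $3\varepsilon$. ∎

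The hypothesis $\varepsilon>\omega_{\rm on}(20\eta)$ entered only through Lemma 1, and there only for finitely supported $G$. We use this in Section B.3.

## B Proofs in Section 4

### B.1 Proof of Lemma 2

Given $X_i$, the adversary draws $Z_i$ so that $(X_i,Z_i)\sim\gamma$. Given a clean reward $Y$ of this arm, it displays $Y'$ drawn from a maximal coupling of $P_{X_i}$ and $P_{Z_i}$, independently for each pull. Given $(X_i,Z_i)$, the displayed rewards are i.i.d. with law $P_{Z_i}$. So the apparent run is a clean run on $G$, and given $\mathcal G$, the type $X_i$ has law $\gamma(\cdot\mid Z_i)$.

It follows that $\mathbb E[C\mid\mathcal G]=\sum_tc(Z_{A_t},Y'_t)$, where $c(z,y)=\mathbb P(Y\ne Y'\mid Z=z,Y'=y)$. Since $\int c(z,y)P_z(dy)=b_\gamma(z)$, the terms $c(Z_{A_t},Y'_t)-b_\gamma(Z_{A_t})$ are martingale differences bounded by 1. ∎

### B.2 Proof of Theorem 3

Fix $G$, run the algorithm on $G$ without corruption, and let $\mu(B)=T^{-1}\sum_t\mathbb P(Z_{A_t}\in B)$. At most $T$ arms are opened, so $\mu\ll G$. For an offline algorithm, $\mu=G$.

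Let $F_0,F_1\in\mathcal F_{\eta/3}(G,\mu)$, and choose couplings with $\int b_\gamma\,d\mu\le0.35\eta$. Under $F_j$, the adversary follows Lemma 2 until its budget is exhausted. By Markov's inequality, the disguise is completed with probability at least $0.65$. So in the clean run on $G$, the output is within $\varepsilon$ of $g(F_j)$ with probability at least $0.55$, for both $j$. These two events intersect, which gives $\rho(g(F_0),g(F_1))\le2\varepsilon$. ∎

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* The lower bound follows from $\overline\omega\le\omega_{\rm on}$. For the upper bound, fix a finitely supported $G$ and let $S=\{F\in\mathcal F:\overline{\mathcal W}_\infty(F,G)\le41\eta\}$. The sets $U_-=\{g<\inf g(S)\}$ and $U_+=\{g>\sup g(S)\}$ are convex and miss $S$. If $S$ is empty, use $\{g\le0\}$ and $\{g>0\}$ instead.

The vectors $b_\gamma$, over all couplings of $G$ with members of $U_+$, form a convex set. Each has a coordinate above $41\eta$. Separation as in Lemma 1 gives an allocation $\mu_+$ with $\int b_\gamma\,d\mu_+\ge41\eta$ for all of them. Define $\mu_-$ likewise, and let $\mu=(\mu_++\mu_-)/2$. Then $\mathcal F_{20\eta}(G,\mu)$ misses $U_-\cup U_+$, so its image has diameter at most $\overline\omega(41\eta)$. The note at the end of Section A.4 completes the proof. ∎

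*Corollary 2.* By (1), it suffices to show $\omega_{\rm off}(\eta)\le\overline\omega(3\sqrt\eta)$. This is trivial for $\eta\ge1/9$. Otherwise let $\mathcal W_1(F_0,F_1)\le2\eta$, with optimal coupling $(X_0,X_1)$. The event $E=\{d(X_0,X_1)>\sqrt{2\eta}\}$ has probability at most $\sqrt{2\eta}$.

Let $G$ be the law of $X_0$ given $E^c$. Set $Z=X_0$ on $E^c$, and draw $Z$ independently from $G$ on $E$. Then $Z\sim G$ is independent of $E$. Hence $\mathbb E[d(X_j,Z)\mid Z]\le2\sqrt{2\eta}\le3\sqrt\eta$ for both $j$. ∎

### B.4 Proof of Proposition 1

By (1), it suffices to bound the moduli. Here and in Section B.5, $\lesssim$ hides constants independent of $\eta$.

*Upper bounds.* Let $\mathcal W_1(F_0,F_1)\le2\eta$ and $D=F_0-F_1$. By (2),

$$\int|D|=\int_0^1|F_0^{-1}-F_1^{-1}|\le6\eta .$$

This settles the mean and the trimmed mean. Next, suppose $\Delta=\|D\|_\infty>0$ is attained at $x_0$. Then $D'(x_0)=0$, so $|D(x)|\ge\Delta-c_2(x-x_0)^2$ on $[-1,1]$. Since $D(\pm1)=0$, the interval where the right side is positive lies in $[-1,1]$. Thus $\Delta^{3/2}\lesssim\eta$. Quantiles differ by at most $\Delta/c_1$.

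*Lower bounds.* Let $G$ be uniform on $[-1,1]$, so that $G\in\mathcal F$, and let $Z\sim G$. With probability $\eta$, draw $X$ independently from the density $(1+x)/2$, and otherwise set $X=Z$. Then $b_\gamma\le\eta$, and $X$ has CDF $G(x)-\eta(1-x^2)/4$. The mean and the trimmed mean move by $\Omega(\eta)$.

Now take an interval $J=[a-h,a]$ with $[a-h,a+h]\subset[-1,1]$. For $Z\in J$, set $X=Z+h$ with probability $c_2\operatorname{dist}(Z,\partial J)$, and otherwise set $X=Z$. For small $h$, the law $F$ of $X$ satisfies Assumption 1, and

$$G(a)-F(a)=c_2h^2/8,\qquad\mathcal W_\mu(F,G)\le c_2h^2\mu(J).$$

For an offline quantile, take $a=G^{-1}(\alpha)$ and $\mu=G$. For the CDF, every $\mu$ admits such an interval with $\mu(J)\lesssim h$. In both cases, let $h$ be a small multiple of $\eta^{1/3}$. ∎

### B.5 Proof of Proposition 2

Let $G$ be the law on $[-1,0]$ with $\mathbb P(Z>-t)=t^\beta$. Each construction below gives, for small $\varepsilon$, a law $F$ of $X$ with maximum $\varepsilon$. Its tail at distance $t\le1/2$ lies between $(t/2)^\beta$ and $t^\beta$, so $F,G\in\mathcal F$. Unless stated otherwise, $X=Z$.

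*Offline bounds.* Set $X=2Z+\varepsilon$ when $Z>-\varepsilon$. This gives $\mathcal W_1(F,G)\le\varepsilon^{\beta+1}$. Conversely, if two members of $\mathcal F$ have maxima $\Delta$ apart, mass $\Omega(\Delta^\beta)$ must move by at least $\Delta/2$. Their distance is then $\Omega(\Delta^{\beta+1})$.

*Online lower bounds.* We use $\overline\omega\le\omega_{\rm on}$.

- For $\beta<1$, set $X=Z+\varepsilon$. Then $b_\gamma\le\varepsilon$.
- For $\beta=1$ and $Z\le-\varepsilon$, draw $X$ uniformly from $(0,\varepsilon]$ with probability $\varepsilon/(|Z|\log(1/\varepsilon))$. Then $b_\gamma\le2\varepsilon/\log(1/\varepsilon)$.
- For $\beta>1$, with probability $\varepsilon^\beta$ set $X=\varepsilon(1+Z')$, where $Z'\sim G$ is independent. Then $b_\gamma\le\varepsilon^\beta$.

*Online upper bound.* Now let $G$ be arbitrary, and let $\varepsilon>6\eta$. For $\theta\in[-1-\varepsilon,1]$, put

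$$\varphi(x)=\min\{1,(x-\theta)_+/\varepsilon\},\qquad N(z)=1/\max\{\theta-z,\varepsilon\}.$$

The ratio $\mathbb E_G\varphi/\mathbb E_GN$ is continuous in $\theta$ and goes from $\varepsilon$ to $0$. Choose $\theta$ where it equals $6\eta$, and take $d\mu\propto N\,dG$. For all $x$ and $z$,

$$|\varphi(x)-\varphi(z)|\le N(z)|x-z|,\qquad|N(x)-N(z)|\le N(z)|x-z|/\varepsilon .$$

By (2), each $F\in\mathcal F_\eta(G,\mu)$ has $|\mathbb E_F\varphi-\mathbb E_G\varphi|\le3\eta\,\mathbb E_GN$ and $\mathbb E_GN\le2\,\mathbb E_FN$. Therefore

$$0<\mathbb E_F\varphi\le18\eta\,\mathbb E_FN.$$

In particular, $\Delta=\max(F)-\theta$ is positive. Suppose that $\Delta\ge2\varepsilon$. Then $\mathbb E_F\varphi\gtrsim\Delta^\beta$, while

$$\mathbb E_FN=\int_\varepsilon^\infty\frac{\mathbb P(X>\theta-t)}{t^2}\,dt\lesssim\frac{\Delta^\beta}\varepsilon+J_\varepsilon,\qquad J_\varepsilon=\int_\varepsilon^\infty\frac{\min(1,t^\beta)}{t^2}\,dt.$$

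If $\varepsilon/\eta$ exceeds a large constant, this forces $\varepsilon^\beta\lesssim\eta J_\varepsilon$. In the three cases, $J_\varepsilon$ is of order $\varepsilon^{\beta-1}$, $\log(1/\varepsilon)$ and $1$. So the inequality fails when $\varepsilon$ is a large multiple of the claimed rate. For that choice, all members of $\mathcal F_\eta(G,\mu)$ have their maximum in $(\theta,\theta+2\varepsilon)$. ∎

## C Proofs for median estimation

Constants in $O(\cdot)$ depend only on $\alpha,c_1,c_2$. The notation $o(\cdot)$ refers to $\eta\to0$ with $\nu$ fixed. All probes take place in a fixed compact subinterval of $(-1,1)$. We analyze Algorithm 2 without its cap on pulls, still allowing only $\eta T$ corruptions, and show that with high probability the cap is not reached.

### C.1 A single arm

Let $Q_t=\sum_{j\le t}p_j$ and $Q=Q_{t^*}$. For small $\eta$,

$$\eta^{-1/2}\le Q\le3\eta^{-1/2},\qquad\sum_{t\le t^*}p_t^2\le\kappa^2(1+\log t^*)\le\frac{\nu^2}{2L}.$$

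The clean signs of an arm have mean $v=2\Phi(X-\theta)-1$. Let $S^\circ_t$, $t\le t^*$, be the walk built from them. Call the arm *regular* if $|S^\circ_t-vQ_t|\le\nu$ for all $t\le t^*$. By Hoeffding's maximal inequality, an arm of any type is irregular with probability at most $2\eta$.

We need two estimates for the clean model:

$$\mathbb E\,\phi(S^\circ_{t^*})=1-2F(\theta)+O(\eta),\qquad
J:=\mathbb E\min\{Q,1/|v|\}=\sqrt{\pi/2}\,f(\theta)L+O(1). \tag{7}$$

For the first, the function $\mathbb E[\phi(S^\circ_{t^*})\mid X=\theta+y]-\operatorname{sign}(y)$ is odd and bounded by 2. It is at most $4\eta$ in absolute value when $|v|Q\ge1$. The remaining $y$ form a symmetric interval of length $O(1/Q)$. There the constant part of $f$ cancels, and the Lipschitz remainder contributes $O(Q^{-2})=O(\eta)$. For the second, integrate $1/|v|=\sqrt{\pi/2}/|y|+O(1)$ against $f(\theta+y)=f(\theta)+O(|y|)$, and use $2\log Q=L+O(1)$.

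The adversary does not see $\sigma$. So we can define the signs it would display if $\sigma$ were infinite, and these are independent of $\sigma$. Let $\tau\le t^*$ be the stopping time of that hypothetical run. Let $u$ be the sum of $p_t$ over its corrupted pulls. Then $|S_t-S^\circ_t|\le2u$ for all $t\le\tau$.

**Lemma 4.** For a regular arm,

$$|\phi(S_\tau)-\phi(S^\circ_{t^*})|\le\frac{4u}{1-\nu},\qquad Q_\tau\le\kappa+(1+\nu)\min\{Q,1/|v|\}+2Qu .$$

*Proof.* If $\tau=t^*$, the first bound holds because $\phi$ is 2-Lipschitz. Otherwise assume by symmetry that $S_\tau\ge1$, so $\phi(S_\tau)=1$ and $S^\circ_\tau\ge1-2u$.

- If $v\ge0$, regularity gives $S^\circ_{t^*}\ge S^\circ_\tau-2\nu\ge\frac12-2u$. Hence $\phi(S^\circ_{t^*})\ge1-4u$.
- If $v<0$, then $S^\circ_\tau\le\nu$. Hence $4u/(1-\nu)\ge2$, and the bound is trivial.

For the second bound, $|S_{\tau-1}|<1$ gives $|v|Q_{\tau-1}\le1+\nu+2u$. Combine this with $Q_{\tau-1}\le Q$ and $p_\tau\le\kappa$. ∎

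The actual run of arm $i$ makes $k_i=\min(\tau,\sigma)$ pulls, of which $C_i$ are corrupted, and records $V_i$. Averaging over $\sigma$ alone turns $V_i$, $k_i$ and $C_i$ into $\phi(S_\tau)$, $Q_\tau/\kappa$ and $u/\kappa$. Let $\mathbb E_i$ denote expectation given everything before arm $i$ is opened. Lemma 4 and (7) yield

$$|\mathbb E_iV_i-(1-2F(\theta))|\le\frac{4\kappa}{1-\nu}\,\mathbb E_iC_i+O(\eta), \tag{8}$$

$$\mathbb E_ik_i\le1+\frac{(1+\nu)J+2\eta Q}{\kappa}+2Q\,\mathbb E_iC_i. \tag{9}$$

Finally, summation by parts gives $V=\sqrt k\,\phi(S_k)-\sum_{1\le t<k}(\sqrt{t+1}-\sqrt t)\,\phi(S_t)$. So on every path, corrupted or not,

$$V_i^2\le4k_i. \tag{10}$$

### C.2 A single probe

**Lemma 5.** Let $T$ be as in Theorem 4, and suppose that $B:=\sqrt{\pi/2}\,f(\theta)Ln/\kappa\le T$. Given the past, with probability at least $1-\delta/L^2$, Probe$(\theta,n)$ makes at most $((1+\nu)^2+o(1))B+O(\sqrt\eta\,T)$ pulls, and

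$$|\hat F(\theta)-F(\theta)|\le(2+O(\nu))\,\frac{\kappa\eta T}{n}+O(\eta).$$

*Proof.* We use the following form of Freedman's inequality (Beygelzimer et al., 2011). If $D_i$ are martingale differences with $|D_i|\le1/a$, then with probability at least $1-e^{-\Lambda}$,

$$\sum_iD_i\le a\sum_i\mathbb E_iD_i^2+\Lambda/a .$$

We apply it four times with $\Lambda=\log(4L^2/\delta)$. The assumption on $T$ gives $\Lambda/(\kappa\eta)^2=o(T)$, and hence $t^*\Lambda=o(\eta T)$.

First take $D_i=\mathbb E_iC_i-C_i$ and $a=\nu/t^*$. Since $C_i^2\le t^*C_i$ and $\sum_iC_i\le\eta T$,

$$\sum_i\mathbb E_iC_i\le\frac{(1+o(1))\,\eta T}{1-\nu}. \tag{11}$$

By (7), (9) and (11),

$$\sum_i\mathbb E_ik_i\le(1+\nu+o(1))B+O(\sqrt\eta\,T)\le2T.$$

Next take $D_i=k_i-\mathbb E_ik_i$ and $a=\nu/t^*$. This gives $\sum_ik_i\le(1+\nu)\sum_i\mathbb E_ik_i+o(\eta T)$, which is the bound on pulls.

Last, take $D_i=\pm(V_i-\mathbb E_iV_i)$ and $a=\nu\kappa\eta$. This is allowed because $|D_i|\le4\sqrt{t^*}\le1/a$ for small $\eta$. By (10),

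$$\Big|\sum_i(V_i-\mathbb E_iV_i)\Big|\le8\nu\kappa\eta T+o(\kappa\eta T).$$

Combine this with (8) and (11), and divide by $2n$. ∎

### C.3 Proof of Theorem 4

There are $O(L)$ probes, so with probability at least $1-\delta$ none of them fails in the sense of Lemma 5. Each probe with $n_0$ arms makes $O(T/(\nu L^2))$ pulls and has error at most $e=O(\eta L^3)$. Steps 1 and 2 therefore use $o(T)$ pulls in total.

Throughout the bisection, $F$ is at most $\alpha+e$ at the left endpoint and at least $\alpha-e$ at the right endpoint. The final interval has length at most $2\eta$. Writing $q=F^{-1}(\alpha)$, we get

$$|\theta-q|=O(\eta L^3),\qquad\hat f=f(\theta)+O(\sqrt\eta\,L^3).$$

In Step 3, then, $B=(1-3\nu+o(1))T$. Since $(1+\nu)^2(1-3\nu)<1-\nu$, the total number of pulls is below $T$. Lemma 5 gives

$$|\hat F(\theta)-F(\theta)|\le(1+O(\nu))\sqrt{2\pi}\,f(\theta)\,\eta L .$$

Also $\alpha-F(\theta)=f(\theta)(q-\theta)+O(|q-\theta|^2)$. So the output differs from $q$ by at most

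$$\frac{|\hat F(\theta)-F(\theta)|}{\hat f}+O(\eta^{3/2}L^6)\le(1+O(\nu))\sqrt{2\pi}\,\eta L. \qquad ∎$$

### C.4 Proof of Theorem 5

Fix $\nu$ with $1/\nu$ a positive integer. Let $G$ be uniform on $[-1,1]$. Measure positions from its $\alpha$-quantile, so that its support contains $[-r,r]$ for some fixed $r>0$. Put $h=\sqrt{\eta L}$ and

$$\psi(z)=\Big(1-\frac zr\Big)\frac{z}{z^2+h^2}\,\mathbf 1\{0\le z\le r\}.$$

For small $\eta$, the function $\psi$ is $2h^{-2}$-Lipschitz. It satisfies $\psi(z)\le\min\{1/z,1/(2h)\}$ for $z>0$, and $\int\psi=(\frac12+o(1))L$.

For $w\in[\nu,1]$, let $a=\sqrt{2\pi}\,\eta/((1+\nu)^3w)$. Given $Z\sim G$, set $X=-\nu Z$ with probability $a\psi(Z)$, and otherwise set $X=Z$. The law $F^+_w$ of $X$ has density

$$\frac12-\frac a2\,\psi(x)+\frac a{2\nu}\,\psi(-x/\nu).$$

This density is $\frac12+o(1)$ uniformly and has Lipschitz constant $o(1)$, so Assumption 1 holds. The mass moved across zero is $\frac a2\int\psi$. Hence the $\alpha$-quantile of $F_w^+$ is $-(1+o(1))aL/2$. By (2),

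$$b_\gamma(z)\le a\psi(z)\,\frac{(1+\nu)z}{\sqrt{2\pi}}\le\frac{\eta}{(1+\nu)^2w}\,\mathbf 1\{z>0\}.$$

Define $F^-_w$ by the mirror-image construction.

Now run any algorithm on $G$. For some $j\in\{1,\dots,1/\nu\}$, with probability at least $\nu$, the fraction of pulls spent on arms with $Z>0$ lies in $[(j-1)\nu,j\nu]$. Put $w_+=j\nu$ and $w_-=1-(j-1)\nu$. On this event, $\sum_tb_\gamma(Z_{A_t})\le\eta T/(1+\nu)^2$ for both $F^+_{w_+}$ and $F^-_{w_-}$.

By Lemma 2 and Chebyshev's inequality, for large $T$ there is an event $E\in\mathcal G$ of probability at least $\nu/2$ on which both disguises have $\mathbb E[C\mid\mathcal G]\le\eta T/(1+\nu)$. By Markov's inequality, on $E$ each disguise stays within budget with conditional probability at least $\nu/(1+\nu)\ge\nu/2$.

Since $w_++w_-=1+\nu$, we have $1/w_++1/w_-\ge4/(1+\nu)$. So the two quantiles are at least $2\Delta$ apart, where

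$$\Delta=(1-o(1))\,\frac{\sqrt{2\pi}\,\eta L}{(1+\nu)^4}.$$

The output of the apparent run is $\mathcal G$-measurable and is at distance at least $\Delta$ from one of the two quantiles. Hence, under one of the two distributions, the error is at least $\Delta$ with probability at least $\frac\nu4\cdot\frac\nu2$. This probability does not depend on $T$, so $R_{\rm on}(\eta)\ge\Delta$. Let $\eta\to0$ and then $\nu\to0$. ∎
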